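\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Universal Bounds on the Gain of Dynamic Feeding \\ for Biogas Production in Acyclic Digestion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much biogas can be gained in the long run by varying the dilution rate of a multi-step digester. The model is an arbitrary acyclic network of microbial reactions in one stirred tank, with constant influent, one population per substrate, growth functions of Monod or Haldane type, possible biomass retention and no decay. If the longest pathway has $m$ steps, we prove that no control produces on average more than
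\[
\kappa_m=1+\cos^{m+1}\Big(\frac{\pi}{m+1}\Big)<2
\]
times the best steady state, whatever the parameters. For the two-step model AM2 the gain is thus at most $12.5\%$. More precisely, a steady reactor $\kappa_m$ times larger, receiving the same mean flow, matches or exceeds any periodic operation in every reaction at once. In this statement, $2$ is the best constant independent of $m$. We then consider chains without retention, fed at the first step, releasing gas at the last, and whose best constant dilution rate is admissible. Their largest possible production ratio, as a supremum over all lengths and parameters, is $1.629\ldots$, and it becomes $e$ for Contois growth functions. Both values are approached by pulse feeding.
\end{abstract}

\section{Introduction}

In an anaerobic digester, several microbial populations degrade organic matter in stages, each living on the products of those before it, until methane is released. The operator acts on this community mainly through the feed flow. Plants are usually designed around a steady state, so it matters how much gas is lost by not using a time-varying flow.

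The problem of maximizing biogas production over time goes back to Stamatelatou et al. \cite{SLT97}, and has mostly been studied for the one-step chemostat model \cite{HLRS17}. Ghouali et al. \cite{GSH15} solved it on an invariant manifold, and Haddon and Hermosilla \cite{HH19} gave an algorithm for more general initial conditions. Haddon, Ram\'irez and Rapaport \cite{HRR19} showed that over an infinite horizon the optimal average production is that of the best steady state. They also framed the finite horizon value function, which yields guarantees for simple controllers, and proposed to look for such framings in larger models, starting with the two-step one. Their arguments use a scalar variable that moves monotonically under every control, and are specific to a single reaction.

For the two-step model AM2 of Bernard et al. \cite{B01}, the steady states \cite{SB21} and their optimization \cite{BG19} are well understood, and there are strategies that steer the process to the best one \cite{SLV12}. These works do not determine how far that state is from the dynamic optimum. More detailed descriptions such as ADM1 \cite{ADM1} involve networks with branching and merging pathways, for which an optimal synthesis seems out of reach.

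It has long been known that periodic operation can improve a chemical reactor \cite{DR66}. Bayen, Rapaport and Tani \cite{BRT20} studied this effect for water treatment in the one-step chemostat. Massas and Margaliot \cite{MM26} showed that, in a Michaelis--Menten cascade, modulating the substrate supply lowers the mean output. In a microbial cascade, the flow removes the catalysts as well as the substrates, and we shall see that modulating it can raise production substantially. We know of no published bound on this gain that holds for all parameters of a multi-step model.

This article gives such bounds for acyclic networks of any size, with constant influent, one population per substrate and no decay. Growth functions are concave up to their maximum, like those of Monod and Haldane. If the longest pathway has $m$ steps, the results involve only the number
\begin{equation}\label{kappa}
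\kappa_m=1+\cos^{m+1}\Big(\frac{\pi}{m+1}\Big),\qquad
\kappa_1=1,\quad \kappa_2=\tfrac98,\quad \kappa_3=\tfrac54,\quad \kappa_4=1.346\ldots,
\end{equation}
which increases to $2$. We prove the following.
\begin{itemize}
\item[-] Any periodic, or merely recurrent, operation is matched or exceeded in every reaction by a steady reactor $\kappa_m$ times larger that treats the same flow (Theorem \ref{thm:volume}). No constant below $2$ works for all $m$ (Proposition \ref{prop:pulses}).
\item[-] No control has a long-run production above $\kappa_m$ times the best steady one (Theorem \ref{thm:frame}). Hence every controller that drives the process to the best steady state achieves at least the fraction $1/\kappa_m>1/2$ of the optimum.
\item[-] For chains without retention, fed at the first step and releasing gas at the last, whose best constant dilution rate is admissible, the exact worst-case ratio is $1.629\ldots$ (Theorem \ref{thm:chain} and Proposition \ref{prop:pulses}). For the same chains with density-dependent Contois growth it is $e$ (Theorem \ref{thm:contois}).
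\end{itemize}

The number $\kappa_m-1$ comes from the secant condition for cyclic feedback systems \cite{TO78,S06}. Arcak \cite[Corollary 3]{A05} obtained it as a bound on the shortage of passivity of a cascade of $m$ output strictly passive systems. The main step here is to find a structure of this kind in the digester. We attach to each reaction a vector of the plane, whose coordinates are a flow-weighted mean and a time-weighted standard deviation of its conversion. We then show that these vectors satisfy a passivity inequality along the network.

Section \ref{sec:prelim} presents the model and its balance relations. Section \ref{sec:infinite} proves the bounds for general networks. Section \ref{sec:chains} treats chains and shows that the constants are sharp in the sense just described. Section \ref{sec:appli} deals with the usual growth functions.

\section{Preliminaries}\label{sec:prelim}

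We consider a well-mixed tank of constant volume containing $n$ populations. Population $i$, of concentration $x_i$, grows on a substrate of concentration $s_i$:
\begin{equation}\label{model}
\dot s_i=u\,(s_i^{in}-s_i)-r_i+\sum_{j<i}a_{ij}r_j,\qquad
\dot x_i=r_i-\alpha_i u\,x_i,\qquad r_i=\mu_i(s_i)\,x_i .
\end{equation}
The inflow concentrations $s_i^{in}\geqslant0$ are constant, and $a_{ij}\geqslant0$ is the amount of substrate $i$ released per unit of reaction $j$. The coefficient $\alpha_i\in(0,1]$ models biomass retention as in \cite{B01}. Yield coefficients have been absorbed in the $x_i$. The control $u(\cdot)$ belongs to the set $\mathcal U$ of measurable functions from $\R_+$ to $[0,u_{\max}]$, where $u_{\max}>0$. The biogas flow rate is
\[
Q=\sum_{i=1}^n c_ir_i,\qquad c_i\geqslant0 .
\]
We write $\zeta=(s,x)$ for the state and $\xi\in\mathcal D:=\R_+^{2n}$ for the initial condition.

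Let $A=(a_{ij})$, a strictly lower triangular matrix. The \emph{level} of reaction $i$ is $1$ if all $a_{ij}$ vanish. Otherwise it is one more than the largest level of a reaction $j$ with $a_{ij}>0$. The \emph{depth} $m$ of the network is the largest level. The following assumption holds throughout, except in Section \ref{sec:contois}.

\begin{assumption}\label{as:growth}
Each $\mu_i:\R_+\to\R_+$ is $C^1$ with $\mu_i(0)=0$. There is $\hat s_i\in(0,\infty]$ such that $\mu_i$ is concave with $\mu_i'>0$ on $[0,\hat s_i)$. If $\hat s_i<\infty$, then $\mu_i(s)\leqslant\mu_i(\hat s_i)$ for $s\geqslant\hat s_i$.
\end{assumption}

\subsection{Properties of the Dynamics}

We use the vector of \emph{conversions}, or reaction extents, $w=(\mathrm{Id}-A)^{-1}(s^{in}-s)$. It satisfies
\begin{equation}\label{w}
s=s^{in}+Aw-w,\qquad \dot w=r-uw,\qquad
\frac{d}{dt}(x_i-w_i)=u\,(w_i-\alpha_ix_i).
\end{equation}

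\begin{lemma}\label{lem:compact}
Every $\xi\in\mathcal D$ lies in a compact set $\mathcal K\subset\mathcal D$ that is forward invariant for all controls.
\end{lemma}

\begin{proof}
The set $\mathcal D$ is invariant, since $r_i=0$ when $s_ix_i=0$. The matrix $(\mathrm{Id}-A)^{-1}=\sum_kA^k$ is nonnegative, so $w\leqslant W:=(\mathrm{Id}-A)^{-1}s^{in}$ on $\mathcal D$. Therefore
\[
\mathcal K=\{\zeta\in\mathcal D:\ w_i\geqslant-R,\ x_i-w_i\leqslant R\ \text{ for all } i\}
\]
is compact, and it contains $\xi$ for large $R$. We have $w_i-\alpha_ix_i\leqslant W_i-\alpha_i(x_i-w_i)$, so \eqref{w} shows that $\mathcal K$ is invariant when $R\geqslant\max_iW_i/\alpha_i$.
\end{proof}

For a constant dilution rate $v\geqslant0$, the break-even concentrations are
\[
\lambda_i(v)=\inf\{s\geqslant0:\ \mu_i(s)\geqslant\alpha_iv\}\in[0,\infty].
\]
They are nondecreasing and left-continuous in $v$. Put $\hat v_i=\sup\mu_i/\alpha_i$. On $[0,\hat v_i)$ the function $\lambda_i$ is $C^1$ with $\lambda_i'>0$. By Assumption \ref{as:growth}, the whole graph of $\mu_i$ lies below its tangent at $\lambda_i(v)$, that is,
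\begin{equation}\label{tangent}
s\geqslant\lambda_i(v)+\lambda_i'(v)\Big(\frac{\mu_i(s)}{\alpha_i}-v\Big)
\qquad\text{for all } s\geqslant0,\quad 0<v<\hat v_i .
\end{equation}
Writing $(\cdot)_+$ for the positive part, we define recursively
\begin{equation}\label{wstar}
w_i^*(v)=\big(s_i^{in}+(Aw^*(v))_i-\lambda_i(v)\big)_+ .
\end{equation}
The state $E(v)$ given by $w=w^*(v)$ and $x_i=w_i^*(v)/\alpha_i$ is an equilibrium for $u\equiv v$, with rates $r=v\,w^*(v)$. At any equilibrium with $v>0$ and for each $i$, either $x_i=w_i=0$ or $s_i\geqslant\lambda_i(v)$. By induction on $i$, this gives $w\leqslant w^*(v)$. The best steady production is thus
\begin{equation}\label{Qstar}
Q^*=\max_{0\leqslant v\leqslant u_{\max}}\ v\sum_ic_iw_i^*(v).
\end{equation}
The maximum is attained because $w^*$ is nonincreasing and left-continuous. We denote a maximizer by $v^*$.

For increasing growth functions, $E(v)$ attracts all positive solutions. This is classical for the chemostat \cite{HLRS17}, and we include a proof for networks.

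\begin{lemma}\label{lem:conv}
Suppose that $\hat s_i=\infty$ and $x_i(0)>0$ for all $i$. Then, for $u\equiv v>0$, the solution converges to $E(v)$.
\end{lemma}

\begin{proof}
We argue by induction on $i$ and drop this index. We may assume that $y=s_i^{in}+(Aw)_i$ tends to $y^*=s_i^{in}+(Aw^*(v))_i$. Put $b=x-w$. Then $s=y+b-x$ and $\dot b=v((1-\alpha)x-b)$. With superscripts $\pm$ for upper and lower limits in time, it follows that
\[
(1-\alpha)x^-\leqslant b^-\leqslant b^+\leqslant(1-\alpha)x^+ .
\]
If $\lambda(v)=\infty$, then $\mu(s)-\alpha v$ is bounded above by a negative constant, so $x$ and $b$ tend to $0$. Otherwise $\dot x/x=\mu(y+b-x)-\mu(\lambda(v))$ with $\mu$ increasing and $x>0$, which gives
\[
x^+\leqslant(y^*+b^+-\lambda(v))_+,\qquad x^-\geqslant y^*+b^--\lambda(v).
\]
Hence $\alpha x^+\leqslant(y^*-\lambda(v))_+\leqslant\alpha x^-$. So both $\alpha x$ and $w=x-b$ tend to $w_i^*(v)$.
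\end{proof}

We now introduce a class of operations that contains all periodic solutions under periodic controls.

\begin{defn}
A \emph{recurrent regime} consists of a control $u\in\mathcal U$, a corresponding solution $\zeta$ in $\mathcal D$ and times $T_k\to\infty$, such that $\zeta(T_k)\to\zeta(0)$ and
\[
\av{f}:=\lim_{k\to\infty}\frac1{T_k}\int_0^{T_k}f(\zeta(t),u(t))\,dt
\]
exists for every continuous $f$. Its mean dilution rate is $\bar u=\av{u}$.
\end{defn}

By Lemma \ref{lem:compact}, the existence of these limits can always be obtained by passing to a subsequence, and $\av{\cdot}$ is integration against a compactly supported probability measure. Averaging \eqref{w} gives
\begin{equation}\label{balance}
\av{r_i}=\av{uw_i}.
\end{equation}
In particular, a regime with $\bar u=0$ produces nothing on average.

\begin{lemma}\label{lem:balance}
Consider a recurrent regime with $\bar u>0$.
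\begin{enumerate}
\item[(i)] If $x_i(0)=0$, then $x_i\equiv w_i\equiv0$. If $\alpha_i=1$, then $x_i\equiv w_i$.
\item[(ii)] If $x_i(0)>0$, then $\av{\mu_i(s_i)}=\alpha_i\bar u$ and $\av{\mu_i(s_i)w_i}\geqslant\alpha_i\av{uw_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$ and put $U(t)=\int_0^tu$, so that $U(T_k)\to\infty$. By \eqref{w}, $w(t)\geqslant w(0)e^{-U(t)}$, with equality if $x(0)=0$. Recurrence then gives $w(0)\geqslant0$, with equality if $x(0)=0$. Likewise, if $\alpha=1$, then $x-w$ is a multiple of $e^{-U}$ and must vanish. This proves (i).

Let $x(0)>0$. Integrating $\frac{d}{dt}\ln x=\mu-\alpha u$ over $[0,T_k]$ yields $\av{\mu}=\alpha\bar u$. By \eqref{balance}, it remains to show that $\av{\mu w-\alpha r}\geqslant0$. For $\alpha=1$ this follows from (i), so let $\alpha<1$. Since $\av\mu>0$, the rate $r$ is positive at some time, and therefore $w>0$ on some interval $[t_0,\infty)$. On this interval set
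\[
z=\frac{\alpha x}{w},\qquad H=(1-\alpha)\,w\,z^{1/(1-\alpha)}\geqslant0 .
\]
The ratio $z$ is the analogue of the variable used in \cite{HRR19}. We have
$(1-\alpha)\dot H/H=\dot x/x-\alpha\dot w/w=\mu\,(1-z)$, and so
\[
\dot H=\mu w\,(1-z)\,z^{1/(1-\alpha)}\leqslant\mu w\,(1-z)=\mu w-\alpha r .
\]
Hence $\int_{t_0}^{T}(\mu w-\alpha r)\,dt\geqslant-H(t_0)$ for all $T\geqslant t_0$, which proves (ii).
\end{proof}

\section{Infinite Horizon and Average Production}\label{sec:infinite}

We use the criteria of \cite{HRR19}. Along the solution with initial condition $\xi$ and control $u$, let
\[
J^T(\xi,u)=\frac1T\int_0^TQ\,dt,\qquad J_\delta(\xi,u)=\delta\int_0^\infty e^{-\delta t}Q\,dt .
\]
Their suprema over $u\in\mathcal U$ are denoted by $V^T(\xi)$ and $V_\delta(\xi)$. We also set
\[
\underline V^\infty(\xi)=\sup_{u}\liminf_{T\to\infty}J^T(\xi,u),\qquad
\overline V^\infty(\xi)=\sup_{u}\limsup_{T\to\infty}J^T(\xi,u),\qquad
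\Gamma(\xi)=\limsup_{T\to\infty}V^T(\xi).
\]
The last value allows the control to depend on the horizon, and it dominates the others:
\begin{equation}\label{order}
\underline V^\infty(\xi)\leqslant\overline V^\infty(\xi)\leqslant\Gamma(\xi),\qquad
\underline V^\infty(\xi)\leqslant\liminf_{\delta\to0}V_\delta(\xi)\leqslant\limsup_{\delta\to0}V_\delta(\xi)\leqslant\Gamma(\xi).
\end{equation}
The first chain is immediate. The second follows from $J_\delta=\int_0^\infty\delta^2Te^{-\delta T}J^T\,dT$, because $J^T$ is bounded and the weight is a probability density whose mass escapes to infinity as $\delta\to0$.

\subsection{Reduction to Recurrent Regimes}

An arbitrary control may bring populations close to extinction and revive them much later, so Lemma \ref{lem:balance} does not apply to it directly. We avoid this difficulty with invariant measures of the control flow \cite{CK00}, as is done in persistence theory \cite{Sch00}.

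\begin{lemma}\label{lem:reduction}
For every $\xi\in\mathcal D$ there is a recurrent regime with $\av Q\geqslant\Gamma(\xi)$.
\end{lemma}

\begin{proof}
Take $\mathcal K$ from Lemma \ref{lem:compact} and give $\mathcal U$ the weak-$*$ topology of $L^\infty$. Then $\mathcal K\times\mathcal U$ is compact and metrizable. Let $\zeta_{\xi',u}$ be the solution starting from $\xi'$ with control $u$. The map
\[
\Phi_t(\xi',u)=\big(\zeta_{\xi',u}(t),\,u(t+\cdot)\big)
\]
is a continuous semiflow on $\mathcal K\times\mathcal U$. Indeed, \eqref{model} is affine in $u$ and Lipschitz on $\mathcal K$, so continuity follows from the Arzel\`a--Ascoli theorem and uniqueness of solutions.

Choose $t_k\to\infty$ and $u_k$ with $J^{t_k}(\xi,u_k)\to\Gamma(\xi)$. Let $\nu$ be a weak limit point of the empirical measures of the orbits $\Phi_t(\xi,u_k)$, $0\leqslant t\leqslant t_k$. Then $\nu$ is an invariant probability measure and $\int Q\,d\nu=\Gamma(\xi)$. By Birkhoff's theorem, the time average of $Q$ exists $\nu$-almost everywhere and has integral $\Gamma(\xi)$. It is therefore at least $\Gamma(\xi)$ on a set of positive measure. By Poincar\'e's recurrence theorem, this set contains a recurrent point, whose orbit is the required regime.
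\end{proof}

This regime need not start at $\xi$, and some populations may be absent from it.

\subsection{Comparison with a Larger Steady Reactor}

We first need a geometric lemma. For a cascade it is the secant inequality of \cite{S06,A05}; branched structures are studied in \cite{AS08}. Our proof adapts the angle argument of Sontag \cite{S06}, in a form that is preserved by nonnegative linear combinations.

\begin{lemma}\label{lem:secant}
Let $A$ be nonnegative and strictly lower triangular, of depth at most $m$. Let $\beta$ be a nonnegative vector and let $\rho$ be defined by $\rho=\beta+A\rho$. Suppose that a unit vector $\omega_0\in\R^2$ and vectors $p_i\in\R^2$ satisfy
\begin{equation}\label{passive}
|p_i|^2\leqslant p_i\cdot\Big(\beta_i\,\omega_0+\sum_{j<i}a_{ij}p_j\Big)\qquad\text{for all } i .
\end{equation}
Then $-p_i\cdot\omega_0\leqslant(\kappa_m-1)\rho_i$ for all $i$.
\end{lemma}

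\begin{proof}
For $\psi\in[0,\pi]$ and $k\geqslant1$, let $C_k(\psi)=\big((\cos(\psi/k))_+\big)^k$. For angles in $[0,\pi]$ we have
\begin{equation}\label{cos}
C_k(\varphi)\,C_1(\chi)\leqslant C_{k+1}(\psi)\qquad\text{whenever }\psi\leqslant\varphi+\chi .
\end{equation}
Indeed, if the left side is not zero, then $\varphi/k$ and $\chi$ belong to $[0,\pi/2)$. By concavity of $\ln\cos$, the left side is at most $\cos^{k+1}\frac{\varphi+\chi}{k+1}$, which is at most $C_{k+1}(\psi)$. Taking $\chi=0$ also shows that $C_k\leqslant C_{k+1}$.

We prove by induction on the level $k$ of $i$ that, for every unit vector $\omega$ making an angle $\psi$ with $\omega_0$,
\[
p_i\cdot\omega\leqslant\rho_i\,C_{k+1}(\psi).
\]
This is clear if $p_i=0$, since $\rho_i\geqslant0$. Otherwise let $\varphi$ and $\chi$ be the angles that $p_i$ makes with $\omega_0$ and $\omega$. Divide \eqref{passive} by $|p_i|$. The indices $j$ with $a_{ij}>0$, if any, have level at most $k-1$. Applying the induction hypothesis to them in the direction $p_i/|p_i|$ gives
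\[
|p_i|\leqslant\beta_i\cos\varphi+\sum_{j<i}a_{ij}\rho_j\,C_k(\varphi)\leqslant\rho_i\,C_k(\varphi).
\]
Then $p_i\cdot\omega\leqslant|p_i|\,C_1(\chi)\leqslant\rho_iC_{k+1}(\psi)$ by \eqref{cos}. Finally, take $\omega=-\omega_0$ and use $C_{k+1}(\pi)\leqslant C_{m+1}(\pi)=\kappa_m-1$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:volume}
Consider a network \eqref{model} of depth $m$ that satisfies Assumption \ref{as:growth}. In every recurrent regime,
\begin{equation}\label{volume}
\av{r_i}\leqslant\bar u\;w_i^*\Big(\frac{\bar u}{\kappa_m}\Big),\qquad i=1,\dots,n .
\end{equation}
\end{theorem}

For a tank of unit volume, the left side is the mean amount of substrate $i$ converted per unit time. The right side is the amount converted by a tank of volume $\kappa_m$ that receives the constant flow $\bar u$ and is at the equilibrium $E(\bar u/\kappa_m)$.

\begin{proof}
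By \eqref{balance} we may assume $\bar u>0$. Let $\bar w_i=\av{uw_i}/\bar u$ be the flow-weighted mean conversion. Fix $\theta\in(0,1/\kappa_m)$ and put $v=\theta\bar u$. Since $w^*$ is left-continuous, it is enough to prove that $\bar w_i\leqslant w_i^*(v)$.

Let $\mathcal I=\{i:x_i(0)>0\}$. By Lemma \ref{lem:balance}, $w_i\equiv0$ for $i\notin\mathcal I$. For $i\in\mathcal I$, the same lemma shows that $g_i=\mu_i(s_i)/(\alpha_i\bar u)$ satisfies
\begin{equation}\label{g}
g_i\geqslant0,\qquad\av{g_i}=1,\qquad\av{g_iw_i}\geqslant\bar w_i .
\end{equation}
In particular $v<\bar u\leqslant\hat v_i$. With $\ell_i=\bar u\,\lambda_i'(v)>0$, inequality \eqref{tangent} becomes
\[
s_i\geqslant\lambda_i(v)+\ell_i(g_i-\theta),\qquad i\in\mathcal I .
\]

\emph{Step 1: centering.} Define $h_i=L_i=0$ for $i\notin\mathcal I$ and, recursively,
\[
h_i=s_i^{in}+(Ah)_i-\lambda_i(v),\qquad L_i=\ell_i+(AL)_i,\qquad i\in\mathcal I .
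\]
Comparing with \eqref{wstar}, we get $h\leqslant w^*(v)$ by induction. We shall prove that $\bar w\leqslant h$. Set
\[
y_i=w_i-h_i+(1-\theta)L_i,\qquad d_i=\av{uy_i}/\bar u,\qquad\rho_i=L_i-d_i .
\]
All three vanish for $i\notin\mathcal I$, and
\begin{equation}\label{goal}
\bar w_i=h_i+\theta L_i-\rho_i .
\end{equation}
For $i\in\mathcal I$, the first identity in \eqref{w} gives $(Ay)_i-y_i=s_i-\lambda_i(v)-(1-\theta)\ell_i$. Hence, at all times,
\begin{equation}\label{key}
\ell_i\,(g_i-1)\leqslant(Ay)_i-y_i,\qquad i\in\mathcal I .
\end{equation}
We average this inequality with three different weights.

\emph{Step 2: the weight $u$.} Multiply \eqref{key} by $u/\bar u$, average, and use $g_i\geqslant0$. We obtain
\begin{equation}\label{beta}
\beta_i:=\rho_i-(A\rho)_i=\ell_i-d_i+(Ad)_i\geqslant0,\qquad i\in\mathcal I .
\end{equation}

\emph{Step 3: the weight $1$.} Averaging \eqref{key} gives $\av{y_i}\leqslant\sum_ja_{ij}\av{y_j}$, so $\av{y_i}\leqslant0$ for all $i$ by induction. The function $\tau\mapsto\av{\max(y_i,\tau)}$ is continuous. It equals $\av{y_i}$ for very negative $\tau$ and is nonnegative at $\tau=0$. We can therefore choose $\tau_i\leqslant0$ such that
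\[
\tilde y_i:=\max(y_i,\tau_i)\quad\text{satisfies}\quad\av{\tilde y_i}=0 .
\]
Put $\sigma_i=\av{\tilde y_i^{\,2}}^{1/2}$. Note that $\sigma_i=0$ for $i\notin\mathcal I$.

\emph{Step 4: the weight $F_i=(y_i-\tau_i)_+=\tilde y_i-\tau_i$.} Let $i\in\mathcal I$. We have $F_i\geqslant0$, $F_iy_i=F_i\tilde y_i$ and $y_j\leqslant\tilde y_j$. Since every $\tilde y_j$ has mean zero, the Cauchy--Schwarz inequality gives
\[
\av{F_i\,((Ay)_i-y_i)}\leqslant\sum_ja_{ij}\av{\tilde y_i\tilde y_j}-\sigma_i^2\leqslant\sigma_i(A\sigma)_i-\sigma_i^2 .
\]
On the other hand $F_i\geqslant y_i-\tau_i$ and $\av{F_i}=-\tau_i$, so \eqref{g} gives
\[
\av{F_i\,(g_i-1)}\geqslant\av{(y_i-\tau_i)g_i}+\tau_i=\av{y_ig_i}\geqslant d_i .
\]
Multiplying \eqref{key} by $F_i$ and averaging, we conclude that
\begin{equation}\label{second}
\sigma_i^2+\ell_id_i\leqslant\sigma_i\,(A\sigma)_i,\qquad i\in\mathcal I .
\end{equation}

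\emph{Step 5: conclusion.} Let $p_i=(-d_i,\sigma_i)$ and $\omega_0=(1,0)$. For $i\in\mathcal I$, \eqref{beta} gives
\[
\beta_i\,\omega_0+\sum_ja_{ij}p_j=\big(\ell_i-d_i,\ (A\sigma)_i\big).
\]
The scalar product of this vector with $p_i$ is $d_i^2-\ell_id_i+\sigma_i(A\sigma)_i$, which is at least $|p_i|^2$ by \eqref{second}. As $p_j$ and $\rho_j$ vanish for $j\notin\mathcal I$, Lemma \ref{lem:secant} applies to the restriction of $A$ to $\mathcal I$. It gives $d_i\leqslant(\kappa_m-1)\rho_i$, that is, $L_i\leqslant\kappa_m\rho_i$. Thus $\theta L_i\leqslant\rho_i$, and \eqref{goal} yields $\bar w_i\leqslant h_i$.
\end{proof}

\subsection{Framing of the Value Functions}

\begin{theorem}\label{thm:frame}
Consider a network \eqref{model} of depth $m$ that satisfies Assumption \ref{as:growth}, and let $\xi\in\mathcal D$.
\begin{enumerate}
\item[(i)] One has $\Gamma(\xi)\leqslant\kappa_mQ^*$, so the same bound holds for all the values in \eqref{order}.
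\item[(ii)] If a control $u$ drives the state from $\xi$ asymptotically to $E(v^*)$, then all the values in \eqref{order} lie in $[Q^*,\kappa_mQ^*]$, and
\[
\lim_{T\to\infty}J^T(\xi,u)=\lim_{\delta\to0}J_\delta(\xi,u)=Q^*\geqslant\Gamma(\xi)/\kappa_m .
\]
\item[(iii)] If $\hat s_i=\infty$ and $x_i(0)>0$ for all $i$, the conclusions of (ii) hold for the constant control $v^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the regime of Lemma \ref{lem:reduction} and put $v=\bar u/\kappa_m\in[0,u_{\max}]$. By Theorem \ref{thm:volume},
\[
\Gamma(\xi)\leqslant\av Q\leqslant\kappa_m\,v\sum_ic_iw_i^*(v)\leqslant\kappa_mQ^* .
\]
In case (ii), $Q(t)$ tends to $Q^*$, and so do its averages; the rest follows from \eqref{order}. Statement (iii) follows from Lemma \ref{lem:conv} if $Q^*>0$, and from (i) if $Q^*=0$.
\end{proof}

For $m=1$ the frame reduces to a point. This extends the equality of values in \cite{HRR19} to any number of parallel reactions with retention, although for a smaller class of growth functions.

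\begin{remark}\label{rem:inhib}
Theorems \ref{thm:volume} and \ref{thm:frame}(i) remain true for rates $r_i=f_i(t)\mu_i(s_i)x_i$ with arbitrary measurable $f_i(t)\in[0,1]$, provided $w^*$ and $Q^*$ are still computed with $f_i\equiv1$. To see this, treat the $f_i$ as further controls, which enter affinely. Replace $\mu_i(s_i)$ by $f_i\mu_i(s_i)$ in Lemma \ref{lem:balance} and in $g_i$; this only lowers the right side of \eqref{tangent}. Inhibition by pH or by products is covered in this sense, but the reference is then the uninhibited steady state.
\end{remark}

\section{Chains and Pulse Controls}\label{sec:chains}

We now consider a single pathway, for which the worst case can be found exactly.

\begin{assumption}\label{as:chain}
The only nonzero entries of $A$ are $a_{i,i-1}=1$ for $2\leqslant i\leqslant n$. All $\alpha_i$ equal $1$, $s^{in}=(s_{in},0,\dots,0)$ with $s_{in}>0$, and $Q=r_n$. Moreover, $u_{\max}$ is large enough that $v^*$ maximizes the steady production over all $v\geqslant0$.
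\end{assumption}

Other positive values of $a_{i,i-1}$ and $c_n$ reduce to these by a change of units. The set $\mathcal M=\{\zeta\in\mathcal D:x=w\}$ is invariant, and by Lemma \ref{lem:balance} it carries every recurrent regime with $\bar u>0$. With the convention $x_0=s_{in}$, we have on $\mathcal M$
\begin{equation}\label{chain}
s_i=x_{i-1}-x_i,\qquad s_{in}\geqslant x_1\geqslant\dots\geqslant x_n\geqslant0 .
\end{equation}
We define
\[
\gamma=4\max_{0<b<1}\frac{(1-b)^2}{\ln(1/b)}=1.629\ldots,
\]
where the maximum is attained at $b=0.284\ldots$

\subsection{An Upper Bound Independent of the Length}

\begin{theorem}\label{thm:chain}
Under Assumptions \ref{as:growth} and \ref{as:chain}, one has $\Gamma(\xi)\leqslant\min(\kappa_n,\gamma)\,Q^*$ for all $\xi\in\mathcal D$.
\end{theorem}

\begin{proof}
In view of Theorem \ref{thm:frame}, only the bound with $\gamma$ needs a proof. The steady production is $v\,(s_{in}-\sum_i\lambda_i(v))_+$, which is positive for small $v>0$. So $v^*>0$ and every $\lambda_i(v^*)$ is finite.

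We claim that $v^*<\hat v_i$ for all $i$. If $v^*=\hat v_i$, then $\mu_i$ attains its supremum, so $\hat s_i<\infty$ and $\mu_i'(\hat s_i)=0$. Then $\lambda_i'(v)\to\infty$ as $v\uparrow v^*$, and the steady production is decreasing just to the left of $v^*$. This contradicts optimality.

Put $\ell_i=\lambda_i'(v^*)$, $L=\sum_i\ell_i$ and $M=2v^*L$. The first order condition reads $s_{in}-\sum_i\lambda_i(v^*)=v^*L$, so that
\[
Q^*=\frac{M^2}{4L}.
\]
Summing \eqref{tangent} at $v=v^*$ and $s=0$ shows that $M\geqslant s_{in}$. Summing it at $s=s_i$ and using \eqref{chain} shows that, on $\mathcal M$,
\begin{equation}\label{sum}
\sum_i\ell_i\,\mu_i(s_i)\leqslant M-x_n .
\end{equation}

By Lemma \ref{lem:reduction}, it suffices to consider a recurrent regime with $\av Q>0$. It lies in $\mathcal M$ and has $y:=x_n>0$. Introduce
\[
G=\sum_i\ell_i\ln\frac{x_i}{y},\qquad\Lambda(y)=\int_0^1M^{1-\tau}y^\tau\,d\tau .
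\]
By \eqref{chain} and \eqref{sum},
\[
0\leqslant G\leqslant L\ln(M/y),\qquad\dot G\leqslant M-y-L\mu_n(s_n).
\]
The function $\Lambda$ is the logarithmic mean of $M$ and $y$. It is positive and increasing, and $\Lambda(y)\ln(M/y)=M-y$. Differentiating this identity gives $\Lambda-y\Lambda'\ln(M/y)=y$. Since $\dot y\leqslant\mu_n(s_n)y$, we obtain
\begin{align*}
\frac{d}{dt}\big(G\,\Lambda(y)\big)
&\leqslant(M-y)\Lambda-L\mu_n(s_n)\big(\Lambda-y\Lambda'\ln(M/y)\big)\\
&=(M-y)\Lambda-Lr_n\ \leqslant\ \frac{\gamma M^2}{4}-Lr_n .
\end{align*}
The last step is the definition of $\gamma$ with $b=y/M$. As $G\Lambda\geqslant0$, integration gives $\av{r_n}\leqslant\gamma M^2/(4L)=\gamma Q^*$.
\end{proof}

\subsection{Optimality of the Constants}

The extremal strategy alternates a short pulse of feed with a long rest. Each pulse starts a wave of growth that travels down the chain, and the next pulse comes when the wave has reached the end. The following lemma bounds the travel time.

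\begin{lemma}\label{lem:wave}
Let $k>0$ and $\eta\in(0,1)$. Suppose that $\phi_0\equiv0$, and that $\dot\phi_i\leqslant k(\phi_{i-1}-\phi_i)$ and $\phi_i(0)\leqslant\eta^{-i}$ for $1\leqslant i\leqslant n$. Then $\phi_n(t_n)\leqslant1/n$, where
\begin{equation}\label{tn}
t_n=\frac{n\ln(1/\eta)+\ln n}{k\,(1-\eta)} .
\end{equation}
\end{lemma}

\begin{proof}
The functions $\eta^{-i}e^{-k(1-\eta)t}$, $0\leqslant i\leqslant n$, satisfy the differential inequalities with equality. By induction on $i$ they dominate the $\phi_i$. For $i=n$ and $t=t_n$ their value is $1/n$.
\end{proof}

\begin{proposition}\label{prop:pulses}
Even among Monod chains satisfying Assumption \ref{as:chain}:
\begin{enumerate}
\item[(i)] the supremum of $\underline V^\infty(\xi)/Q^*$ over all lengths, parameters and initial conditions equals $\gamma$;
\item[(ii)] for every constant $\kappa\in(0,2)$, there is a periodic regime of some chain for which \eqref{volume} fails with $\kappa$ in place of $\kappa_m$.
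\end{enumerate}
\end{proposition}

\begin{proof}
For $n\geqslant2$ take $s_{in}=u_{\max}=1$ and $\mu_i(s)=ns/(n+s)$. Then $\lambda_i(v)\geqslant v$, so
\begin{equation}\label{steadyex}
w_n^*(v)\leqslant(1-nv)_+,\qquad Q^*\leqslant\frac1{4n},
\end{equation}
and Assumption \ref{as:chain} holds. Fix $b\in(0,1)$, and put $\eta=b(1-1/n)$ and $k=n/(n+1)$. Consider the periodic control equal to $1$ during a time $\ln(1/b)$ and then to $0$ during the time $t_n$ of \eqref{tn}. We claim that one period maps the compact convex set
\[
\mathcal B=\{\zeta\in\mathcal M:\ x_n\geqslant1-1/n\}
\]
into itself.

During the pulse $\dot x_i\geqslant-x_i$, so at its end $x_i\geqslant\eta$ for all $i$. During the rest we use a discrete form of the Hopf--Cole substitution,
\[
\phi_i=\frac1{x_1\cdots x_i}-1,\qquad\phi_0=0 .
\]
Since $\mu_j(s)\geqslant ks$ on $[0,1]$ and $\sum_{j\leqslant i}s_j=1-x_i$, we have
\[
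\dot\phi_i=-(1+\phi_i)\sum_{j\leqslant i}\mu_j(s_j)\leqslant-k(1+\phi_i)(1-x_i)=k(\phi_{i-1}-\phi_i).
\]
By Lemma \ref{lem:wave}, at the end of the rest $x_n\geqslant1/(1+\phi_n)\geqslant1-1/n$. This proves the claim.

Brouwer's theorem now gives a periodic solution starting in $\mathcal B$. At time $t$ of the pulse $x_n\geqslant(1-1/n)e^{-t}$, so \eqref{balance} gives
\begin{equation}\label{pulseprod}
\av{r_n}=\av{ux_n}\geqslant\frac{(1-1/n)(1-b)}{\ln(1/b)+t_n},\qquad
\bar u=\frac{\ln(1/b)}{\ln(1/b)+t_n}.
\end{equation}
As $n\to\infty$, we have $t_n/n\to\ln(1/b)/(1-b)$. Therefore
\[
n\bar u\to1-b,\qquad\liminf_{n\to\infty}\frac{\av{r_n}}{\bar u}\geqslant\frac{1-b}{\ln(1/b)} .
\]
With \eqref{steadyex}, this gives $\liminf\av{r_n}/Q^*\geqslant4(1-b)^2/\ln(1/b)$. Choosing the best $b$ and using Theorem \ref{thm:chain} proves (i).

If \eqref{volume} held with $\kappa$ for all these regimes, then \eqref{steadyex} would give in the limit
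\[
\frac{1-b}{\ln(1/b)}\leqslant\Big(1-\frac{1-b}{\kappa}\Big)_+\qquad\text{for all } b\in(0,1).
\]
The left side is $1-(1-b)/2+O((1-b)^2)$ as $b\to1$. Hence $\kappa\geqslant2$, which proves (ii).
\end{proof}

\section{Application to Classical Growth Functions}\label{sec:appli}

\subsection{Monod and Haldane Functions}

The Monod function $\bar\mu s/(K+s)$ satisfies Assumption \ref{as:growth} with $\hat s=\infty$. The Haldane function $\bar\mu s/(K+s+s^2/K_I)$ has derivative
\[
\bar\mu\,\frac{K-s^2/K_I}{(K+s+s^2/K_I)^2}.
\]
This is positive and decreasing for $s<\hat s=\sqrt{KK_I}$ and negative for $s>\hat s$, so the assumption holds again.

The model AM2 \cite{B01} is, after scaling the biomasses, the system \eqref{model} with $n=m=2$, a Monod function for acidogenesis and a Haldane function for methanogenesis. By Theorem \ref{thm:frame}, its long-run methane production never exceeds $\frac98Q^*$. This holds for all kinetic parameters, all constant inflow concentrations and all retention coefficients in $(0,1]$. Any controller that drives AM2 to its best steady state thus obtains at least $8/9$ of the dynamic optimum.

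For a network with three levels, such as acidogens, acetogens and methanogens, the guaranteed fraction is $4/5$. It does not depend on the number of substrates at each level, nor on how the pathways branch and merge.

\subsection{Contois Functions}\label{sec:contois}

Density-dependent growth is allowed in \cite{HRR19}, and with one reaction it does not affect the optimality of the steady state. With many reactions it changes the constant. We replace $\mu_i(s_i)$ in \eqref{model} by
\begin{equation}\label{contois}
\mu_i(s_i,x_i)=\frac{\bar\mu_is_i}{K_ix_i+s_i},\qquad\bar\mu_i,K_i>0,
\end{equation}
and set $r_i=0$ at $s_i=x_i=0$. The rates $r_i$ are then Lipschitz. Lemmas \ref{lem:compact}, \ref{lem:balance}(i) and \ref{lem:reduction} and relations \eqref{balance}, \eqref{order} and \eqref{chain} hold with the same proofs. We still write $Q^*$ for the best steady production and $v^*$ for a dilution rate that attains it.

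\begin{theorem}\label{thm:contois}
For chains satisfying Assumption \ref{as:chain} with growth functions \eqref{contois}, one has $\Gamma(\xi)\leqslant e\,Q^*$ for all $\xi\in\mathcal D$. The supremum of $\underline V^\infty(\xi)/Q^*$ over all such chains and initial conditions equals $e$.
\end{theorem}

\begin{proof}
Let $R_i(v)=K_iv/(\bar\mu_i-v)$, a convex increasing function on $[0,\bar\mu_i)$. Whenever $x_i>0$ we have $s_i/x_i=R_i(\mu_i(s_i,x_i))$. The steady production is
\[
v\,s_{in}\prod_i(1+R_i(v))^{-1}\qquad\text{for } 0<v<\min_i\bar\mu_i,
\]
and zero otherwise. It tends to $0$ at both ends of this interval, so $v^*$ is a critical point. This means that the positive numbers
\[
\theta_i=\frac{v^*R_i'(v^*)}{1+R_i(v^*)}
\]
have sum $1$. Let $x_0^*=s_{in}$ and $x_i^*=x_{i-1}^*/(1+R_i(v^*))$, so that $Q^*=v^*x_n^*$.

Consider a recurrent regime with $\av Q>0$. It lies in $\mathcal M$ and all its $x_i$ are positive. Put $y_i=x_i/x_i^*$ and $P_i=\av{r_i}/(v^*x_i^*)=\av{uy_i}/v^*$. Convexity gives $s_i\geqslant R_i(v^*)x_i+R_i'(v^*)(r_i-v^*x_i)$. Adding $x_i$ and dividing by $x_{i-1}^*$, we get
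\begin{equation}\label{contoiskey}
y_{i-1}\geqslant(1-\theta_i)\,y_i+\theta_i\,\frac{r_i}{v^*x_i^*},\qquad y_0=1 .
\end{equation}
Dropping the last term and averaging with the weight $u$ gives $P_{i-1}\geqslant(1-\theta_i)P_i$ for $i\geqslant2$. Next, average \eqref{contoiskey} in time, multiply by $\prod_{j<i}(1-\theta_j)$ and sum over $i$. The terms $\av{y_i}$ telescope, and we obtain
\[
1\geqslant\sum_i\theta_iP_i\prod_{j<i}(1-\theta_j)
\geqslant P_n\sum_i\theta_i\prod_{j\neq i}(1-\theta_j)
\geqslant P_n\prod_j(1-\theta_j)^{1-\theta_j}\geqslant\frac{P_n}{e}.
\]
The third inequality compares the arithmetic and geometric means with weights $\theta_i$, with the convention $0^0=1$. The fourth uses $(1-\theta)\ln(1-\theta)\geqslant-\theta$. Hence $\av Q=P_nQ^*\leqslant eQ^*$, and Lemma \ref{lem:reduction} gives the upper bound.

For sharpness take $s_{in}=u_{\max}=1$ and $\bar\mu_i=K_i=n\geqslant2$. Then $vR_i'(v)\geqslant R_i(v)\geqslant v$. At the unconstrained optimum, $1/n=\theta_i\geqslant v^*/(1+v^*)$, so $v^*\leqslant1$ and Assumption \ref{as:chain} holds. Moreover,
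\[
Q^*\leqslant\max_{v\geqslant0}\frac{v}{(1+v)^n}=\frac{(n-1)^{n-1}}{n^n}\sim\frac1{en}.
\]
Fix any $b,\eta\in(0,1)$. Use the control from the proof of Proposition \ref{prop:pulses}, with this $\eta$ and with $k=\big(1+\frac1{b(n-1)}\big)^{-1}$ in \eqref{tn}. Starting from $\mathcal B$, we have $x_i\geqslant b(1-1/n)$ and $s_i\leqslant1$ throughout the rest. Therefore
\[
\dot x_i=\frac{s_ix_i}{x_i+s_i/n}\geqslant k\,(x_{i-1}-x_i),
\]
and Lemma \ref{lem:wave} applies to $\phi_i=1-x_i$. One period again maps $\mathcal B$ into itself, and there is a periodic solution satisfying \eqref{pulseprod}. Since $k\to1$,
\[
\liminf_{n\to\infty}\frac{\av{r_n}}{Q^*}\geqslant e\,(1-b)\,\frac{1-\eta}{\ln(1/\eta)} .
\]
The right side tends to $e$ as $b\to0$ and $\eta\to1$.
\end{proof}

In particular, the bound $2$ does not extend to density-dependent growth functions.

\section{Conclusions}

For acyclic digestion networks with Monod or Haldane growth, the static optimization problem controls the dynamic one up to a factor that depends only on the number of trophic levels. Varying the flow can raise long-run production by at most $12.5\%$ with two levels and $25\%$ with three, and it can never double it. These guarantees apply to every controller that reaches the best steady state, and no optimal control has to be computed. Exact optimality of the steady state, which holds for one reaction, is lost: on long chains, pulse feeding approaches a gain of $62.9\%$, or of a factor $e$ with Contois growth.

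Some questions remain. We do not claim that $\kappa_m$ is optimal for a fixed $m\geqslant2$. For general networks, the best depth-independent constant is exactly $2$ for the volume comparison, but for the production ratio we have only placed it between $\gamma$ and $2$. Finally, the full model ADM1 includes hydrolysis, decay and product inhibition. Remark \ref{rem:inhib} does not compare such a system with its own steady states, and doing so would require further ideas.

\section*{Appendix: A Four-Step Example}

The following computation, which is not used in the proofs, illustrates the gain at a realistic depth. Take a chain with $n=4$, $s_{in}=1$ and $\mu_i(s)=s$, so that $Q^*=1/16$. Consider the idealized limit of instantaneous pulses, which multiply every $x_i$ by $b$ once in each period $T$.

Between pulses, the functions $\phi_i=(x_1\cdots x_i)^{-1}-1$ satisfy exactly $\dot\phi_i=\phi_{i-1}-\phi_i$. Their periodic values just before a pulse thus solve the triangular linear system
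\[
\phi_i=e^{-T}\sum_{j=1}^{i}\frac{T^{i-j}}{(i-j)!}\,\big(b^{-j}(1+\phi_j)-1\big),\qquad i=1,\dots,4 .
\]
For $b=0.4$ and $T=7$, its solution is $\phi\approx(0.0014,\ 0.0145,\ 0.0822,\ 0.3463)$. The mean production is
\[
\frac{1-b}{T}\,\frac{1+\phi_3}{1+\phi_4}\approx0.0689\approx1.10\,Q^*,
\]
to be compared with the upper bound $\kappa_4Q^*\approx1.35\,Q^*$.

\end{document}
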